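# The Optimal Exponent of Dimension Reduction by Nearest-Point Autoencoders for a Bayesian Elliptic Inverse Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoencoders (AE) speed up Bayesian uncertainty quantification by replacing a high-dimensional parameter with a latent vector of dimension $d_L$. We determine how fast the resulting error can decay in $d_L$ for the elliptic benchmark of Lan, Li and Shahbaba: Darcy flow on a square, with an exponential prior covariance and finitely many point observations. We consider (leaky) ReLU decoders paired with the encoder that minimizes the reconstruction error exactly. If the decoder has depth $D$ and width $W$, every forward map, potential or posterior density computed from the reconstruction has error at least $c\,(d_LD\log(2W+1))^{-3/2}$. This holds for all weights, meshes and emulators. Conversely, on sufficiently fine Karhunen–Loève discretizations, we construct decoders of polylogarithmic depth and polynomial hidden width, with unrestricted weights, whose error is $O(d_L^{-3/2+\varepsilon})$. The optimal exponent for such decoders is therefore $3/2$. Every linear reduction of rank $d_L$ has error at least $c/d_L$, so these autoencoders beat all subspace methods by a power of the latent dimension.

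## 1. Introduction

Bayesian uncertainty quantification (UQ) for inverse problems requires exploring a posterior distribution on a function space, at the price of a PDE solve for each likelihood evaluation. The DREAMC algorithm of Lan, Li and Shahbaba [15] attacks this cost with two networks. An emulator replaces the solver, and an autoencoder (AE) replaces the parameter by a latent vector. The potential is then evaluated only at decoded points.

Theorem 3.1 of [15] addresses the error of the emulator. The error of the AE is described there only qualitatively, as a trade-off in the latent dimension $d_L$, and the authors propose learning the intrinsic latent dimension from data. Their elliptic example has only 25 observations. One might therefore expect that a good nonlinear AE loses nothing once $d_L$ is moderately large.

Linear reductions are much better understood. Likelihood-informed subspaces [7] have certified upper bounds [8, 22] and moment-based lower bounds [17]. For nonlinear reductions there are gradient-based upper bounds for feature maps [1], upper bounds on the latent dimension of AE for PDEs with random inputs [12], and stability estimates for generative priors [14]. Quantization theory treats the worst case over all Lipschitz functionals of a random field [10]. To our knowledge, none of this work gives matching rates for AE on a specific PDE posterior.

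The closest work in technique comes from Gaussian geometry. De, Nadimpalli and Servedio [9], building on Nazarov [21], show that $2^{\Theta(\sqrt n)}$ halfspaces are necessary and sufficient to approximate a Euclidean ball of Gaussian measure $1/2$ in $\mathbb R^n$. Their approximation of $\ell_p$ balls uses random subsets of coordinates. We combine that idea with the logarithmic offsets of the Poisson functional representation of Li and El Gamal [16].

We study AE whose encoder returns a nearest point of the range of the decoder. For the elliptic problem of [15], we make three contributions:

1. We prove a lower bound of order $(d_LD\log(2W+1))^{-3/2}$ for every (leaky) ReLU decoder of depth $D$ and width $W$. No emulator can remove this error.
2. We attain the exponent $3/2$, on sufficiently fine discretizations, with decoders of polylogarithmic depth and polynomial hidden width.
3. We deduce a polynomial separation between these AE and all linear reductions.

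Section 2 sets up the problem. Section 3 states the results, and Section 4 illustrates where the exponents come from. Section 5 discusses what remains open. The proofs are in the appendices.

## 2. Bayesian UQ for the Elliptic Inverse Problem

### 2.1. Forward Model – Darcy Flow

On $\Omega=[0,1]^2$, let $p$ solve
$$-\nabla\cdot(e^u\nabla p)=f\ \text{ in }\Omega,\qquad e^u\nabla p\cdot\vec n=0\ \text{ on }\partial\Omega,\qquad \int_{\partial\Omega}p=0,$$
where $f$ is bounded, has mean zero and is not zero. For distinct interior points $\mathbf x_1,\dots,\mathbf x_m$, the forward map is $\mathcal G(u)=(p(\mathbf x_i))_{i\le m}$.

The prior $\mu_0$ is the centered Gaussian measure with covariance $\sigma_u^2\exp(-|\mathbf x-\mathbf x'|/(2\ell))$. We regard it as a measure on $\mathbb X$, the closure of the smooth functions in $C^{1/4}(\Omega)$. For data $y\neq0$ and noise covariance $\Gamma\succ0$, the potential and the posterior are
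$$\Phi(u)=\tfrac12\|y-\mathcal G(u)\|_\Gamma^2,\qquad \mu(du)=Z^{-1}e^{-\Phi(u)}\mu_0(du).$$
This is the continuum form of the example in [15, Section 5.1], which originates in [7]. Constants $c,C>0$ may depend on all of these fixed objects.

### 2.2. Dimension Reduction – Nearest-Point Autoencoders

A *discretization* is a continuous linear map $S$ of $\mathbb X$ onto $\mathbb R^d$. Examples are nodal values and Karhunen–Loève (KL) coefficients, whitened or not.

A *decoder* is a feed-forward network $\psi:\mathbb R^{d_L}\to\mathbb R^d$ with $D\ge1$ hidden layers of width at most $W$, an affine output layer and arbitrary real weights. Its activation is $\sigma(t)=\max(t,0)+\alpha\min(t,0)$ for a fixed $\alpha\neq\pm1$. The elliptic experiment in [15] uses $\alpha=2$.

A *nearest-point encoder* is a measurable map
$$\phi(x)\in\operatorname*{argmin}_{z\in\mathbb R^{d_L}}|x-\psi(z)|.$$
For a given decoder, this encoder minimizes the squared reconstruction loss under every training distribution. The reconstruction is $u_R=\psi(\phi(Su))$. The reduced potentials of DREAMC, exact or emulated, are functions of $u_R$.

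For a statistic $\mathcal T$ of $u$, we write $\operatorname{err}(\mathcal T)$ for any one of
$$\inf_g\|\mathcal G-g\circ\mathcal T\|_{L^2(\mu_0)},\qquad \inf_g\|\Phi-g\circ\mathcal T\|_{L^1(\mu_0)},\qquad \inf_\nu d_H(\mu,\nu).$$
Here $g$ ranges over measurable functions, $d_H$ is the Hellinger distance, and $\nu$ ranges over probability measures whose density with respect to $\mu_0$ is a function of $\mathcal T$. The last quantity is the usual error of a dimension-reduced posterior [8, 22]. Every statement below holds for all three.

## 3. How Far an Autoencoder Can Reduce the Dimension

### 3.1. Lower Bound – Convex Cells

**Theorem 3.1.** *There is $c>0$ such that, for every discretization and every decoder with a nearest-point encoder,*
$$\operatorname{err}(u_R)\ge c\,\bigl(d_L\,D\log(2W+1)\bigr)^{-3/2}.$$

*Proof.* See Appendix B. ∎

**Remark 1.** Some condition tying the encoder to reconstruction is necessary, because the statistic $\mathcal G(u)\in\mathbb R^m$ has error zero. With nearest-point encoders, no finite latent dimension is exact, even when $m=1$.

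### 3.2. Construction – Maxima of Random Filters

Let $(\lambda_j,\varphi_j)$ be the eigenpairs of the prior covariance on $L^2(\Omega)$. Write $u=\sum_j\sqrt{\lambda_j}\,x_j\varphi_j$, and let $u^{(k)}$ be the sum of the first $k$ terms. The plain and whitened KL discretizations are $(\sqrt{\lambda_j}x_j)_{j\le d}$ and $(x_j)_{j\le d}$. In both cases we identify $u_R$ with the field that has these coordinates.

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Let $\varepsilon>0$, let $d_L$ be sufficiently large, and let $d$ be sufficiently large given $d_L$. For either KL discretization there is a decoder with $D\le(\log d_L)^{C_0}$ and $W\le d_L^{C_0}$ whose nearest-point encoder gives*
$$\operatorname{err}(u_R)\le C_\varepsilon\,d_L^{-3/2+\varepsilon}.$$
*Moreover, $\|u_R-u^{(k)}\|_{L^2(\Omega)}\le1/d_L$ with prior probability at least $1-1/d_L$, where $k=\lfloor d_L/(10\log_2d_L)\rfloor$.*

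*Proof.* See Appendix C. ∎

The two theorems give the exponent.

**Corollary 3.3.** *Let $\mathcal E(d_L)$ be the infimum of $\operatorname{err}(u_R)$ over all discretizations and all nearest-point AE with $D\le(\log d_L)^{C_0}$ and $W\le d_L^{C_0}$. Then $\mathcal E(d_L)=d_L^{-3/2+o(1)}$.*

**Remark 2.** Theorem 3.2 concerns what the architecture can represent. The weights have very different magnitudes, and we give no bound on the required $d$. We do not claim that the encoder can be evaluated quickly or that training finds this decoder.

### 3.3. Comparison – Linear Encoders

As a baseline we use the following bound. It is an analogue of the barriers for approximating iterated Brownian integrals from linear information [5, 11].

**Proposition 3.4.** *There is $c>0$ such that $\operatorname{err}(L)\ge c/r$ for every $r\ge1$ and every continuous linear map $L:\mathbb X\to\mathbb R^r$.*

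*Proof.* See Appendix B. ∎

A subspace method therefore needs at least $c_\varepsilon d_L^{3/2-\varepsilon}$ dimensions to match Theorem 3.2, even if the subspace is chosen with full knowledge of the posterior. The proposition also applies to any feed-forward encoder, optimal or not, whose first layer has $r$ units.

## 4. Illustration

The following picture is not used in the proofs. Although $\mathcal G$ has only $m$ outputs, its Hessian does not damp fine layered perturbations of $u$. In whitened coordinates, $n$ such modes contribute a term like $n^{-3/2}|\xi|^2$ with $\xi\sim\mathcal N(0,I_n)$.

After $n/2$ linear measurements, $|\xi|^2$ still fluctuates by about $\sqrt n$, which gives the error $n^{-1}$. A nearest-point encoder instead confines $\xi$ to a convex cell. With exponentially many cells, $|\xi|^2$ can be fixed to within about $1$. It cannot be fixed more accurately, because a convex set of appreciable size does not fit inside a thinner spherical shell. This gives the error $n^{-3/2}$.

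## 5. Conclusion

For the elliptic benchmark of [15], nearest-point AE with decoders of polylogarithmic depth and polynomial hidden width have optimal error $d_L^{-3/2+o(1)}$. Nonlinear reduction has a real advantage over linear reduction, but these AE have no intrinsic dimension at which the error vanishes.

The decoder of Theorem 3.2 reconstructs almost the same field as a truncated KL expansion, so reconstruction quality alone does not reveal its advantage. Finding such decoders in practice would presumably require a loss that involves the likelihood. It remains open whether the exponent $3/2$ can be reached with moderate weights and an efficient nearest-point search. Our results measure the information retained by the reduction. They say nothing about the mixing of the latent Markov chain.

## Appendix A. Preliminaries

We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$ and $a=e^u$. The symbol $M(u)$ stands for $Ce^{C\|u\|_{\mathbb X}}$, where $C$ may change from line to line.

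**The prior.** We use the following standard facts [3]. The field $u$ is the restriction of a stationary field on $\mathbb R^2$ whose Cameron–Martin space $\mathbb H$ is $H^{3/2}(\mathbb R^2)$ with an equivalent norm. The measure $\mu_0$ has full support in $\mathbb X$, and $\mathbb E\exp(c\|u\|_{C^{1/3}}^2)<\infty$. An orthogonal splitting of $\mathbb H$ splits $u$ into independent components. Each component is a conditional expectation of $u$, so by Jensen's inequality it obeys the same moment bound.

**The solution operator.** For a vector field $B$, let $R_uB=\nabla q$, where
$$\int_\Omega a\nabla q\cdot\nabla\varphi=\int_\Omega B\cdot\nabla\varphi\qquad\text{for all }\varphi\in C^\infty(\Omega).$$

**Lemma A.1.** *The operator $R_u$ has norm at most $M(u)$ on $L^s$ for each $1<s<\infty$, and on $H^{1/8}(\Omega)$. The solution $q$ is unique in $W^{1,s}$ up to constants.*

*Proof.* Reflection across the sides gives the same equation on the torus $(\mathbb R/2\mathbb Z)^2$. The case $s=2$ is the energy estimate.

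Let $s>2$. On a disc of radius $2\rho$ with $\rho=c_s(1+\|u\|_{\mathbb X})^{-4}$, the relative oscillation of $a$ is as small as we wish. Meyers' estimate [19] then bounds $\|\nabla q\|_{L^s}$ on the concentric disc of radius $\rho$ by $C(\rho^{2/s-1}\|\nabla q\|_2+e^{\|u\|_\infty}\|B\|_s)$. Sum over $O(\rho^{-2})$ discs. Duality gives the case $s<2$ and uniqueness.

For the difference operator $\Delta_{\mathbf z}$ with shift $\mathbf z$, the energy estimate gives
$$\|\Delta_{\mathbf z}\nabla q\|_2\le M(u)\bigl(\|\Delta_{\mathbf z}B\|_2+|\mathbf z|^{1/4}\|\nabla q\|_2\bigr).$$
Square this and integrate against $|\mathbf z|^{-9/4}d\mathbf z$. Even and odd reflections are both bounded on $H^{1/8}$, so the $H^{1/8}$ bound follows. ∎

**The forward map.** Let $b_0\in H^1$ be the gradient of the solution $p$ for $u=0$. Then $\nabla p=R_ub_0$ for every $u$. Integrating $\nabla p$ along the segments from $\mathbf x_i$ to $\partial\Omega$ and using $\int_{\partial\Omega}p=0$ gives
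$$\mathcal G_i(u)=\int b_i\cdot R_ub_0,\qquad b_i(\mathbf x)=-\frac{\varrho\,(\mathbf x-\mathbf x_i)}{4\,((\mathbf x-\mathbf x_i)\cdot\vec n)^2}.$$
The formula for $b_i$ holds on the triangle spanned by $\mathbf x_i$ and a side of $\Omega$ with normal $\vec n$ at distance $\varrho$. In particular $|b_i|\le C/|\mathbf x-\mathbf x_i|$, so $b_i\in L^{3/2}$.

For $b\in L^{3/2}$ and a direction $v\in\mathbb X$, put
$$J(u)=\int b\cdot R_ub_0,\quad P=R_ub_0,\quad Q=R_ub,\quad P'=-R_u(avP),\quad Q'=-R_u(avQ).$$
By the resolvent identity, $R_u$ is smooth in $u$, with derivative $-R_u\,av\,R_u$. It is symmetric and satisfies $R_uaR_u=R_u$. Hence $J_k=D^kJ(u)[v,\dots,v]$ is given by
$$\begin{aligned}J_1&=-\int av\,P\cdot Q,\qquad J_2=\int a\,(2P'\cdot Q'-v^2P\cdot Q),\\ J_3&=-\int a\,\bigl(v^3P\cdot Q+3v^2(P'\cdot Q+P\cdot Q')+6v\,P'\cdot Q'\bigr).\end{aligned}\tag{A.1}$$
Every derivative of $R_u$ is a finite sum of alternating products of $R_u$ and multiplication operators. Since $b_0\in L^s$ for all $s<\infty$, Lemma A.1 and Hölder's inequality give, for $b\in L^2$,
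$$|D^kJ(u)[v_1,\dots,v_k]|\le M(u)\|b\|_2\prod_j\|v_j\|_{s_j}\qquad\text{if }\sum_j1/s_j<1/2.\tag{A.2}$$

## Appendix B. Proofs of Theorem 3.1 and Proposition 3.4

Let $F=\chi\circ\mathcal G$ be any one of $\mathcal G_1$, $\Phi$ and $Z^{-1}e^{-\Phi}$. The total variation distance is at most a constant times $d_H$. So, to prove $\operatorname{err}(\mathcal T)\ge c\delta$, it suffices to show that
$$\mu_0(|F-g\circ\mathcal T|>\delta)\ge c\quad\text{for each of these }F\text{ and all }g.\tag{B.1}$$

We first find many directions in which $F$ is strongly convex. They are localized versions of the laminates of homogenization theory [20].

**Lemma B.1.** *For every sufficiently large perfect square $n$, there is an $n$-dimensional subspace $E\subset\mathbb H$ with the following property. Write $u=u^\perp+v$, where $v$ is standard Gaussian on $E$ and independent of $u^\perp$. There are a closed convex set $K\subset E$ with $\mathbb P(v\in K)\ge0.99$, and a set of $u^\perp$ of probability at least $c$, such that for these $u^\perp$ the function*
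$$v\mapsto F(u^\perp+v)-\tfrac\lambda2\|v\|_{\mathbb H}^2,\qquad\lambda=cn^{-3/2},$$
*is convex on $K$.*

*Proof. Step 1: a base point.* For constant $u_*$ we have $\mathcal G(u_*)=e^{-u_*}\mathcal G(0)$. Since $y\ne0$, we can fix $u_*$ with $\mathcal G(u_*)\ne y$. Then $\nabla\chi(\mathcal G(u_*))\ne0$.

Write $\nabla q_i=R_ub_i$. Away from $\mathbf x_i$ and $\partial\Omega$ we have $\nabla\cdot(a\nabla q_i)=0$. For a cutoff $\zeta$ supported there, $\zeta q_i$ solves an equation with right-hand side in $(H^1)^*$. By uniqueness in Lemma A.1, $q_i$ is locally in $H^1$.

The interior Schauder estimate [13, Theorem 8.32] now bounds $P$ and $\nabla q_i$ in $C^{1/4}$ on interior compact sets that avoid the sensors, locally uniformly in $u$. These fields are continuous in $u$ with values in $L^{3/2}$. They are therefore also continuous in $u$ in the uniform norm on such sets.

Take $b=\sum_i\partial_i\chi(\mathcal G(u))b_i$. At $u_*$, the field $Q$ is the gradient of a function that is harmonic off the sensors and has a nonzero point source. So $Q\neq0$ on a dense open set. Also $P\ne0$ on a nonempty open set, because $f\ne0$. Fix an interior point $\mathbf x_0$, not a sensor, where the values $P_0$ and $Q_0$ of these fields are both nonzero. Let the unit vector $\vartheta$ bisect the angle between them, so that
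$$2(P_0\cdot\vartheta)(Q_0\cdot\vartheta)-P_0\cdot Q_0=|P_0||Q_0|.$$

*Step 2: the Hessian.* Let $v$ be supported in a small square $U$ around $\mathbf x_0$. By the chain rule, $D^2F(u)[v,v]$ equals $J_2$ plus a term bounded by $C|D\mathcal G(u)[v]|^2\le C|U|\|v\|_2^2$. As $u\to u_*$, the operator $R_u$ tends to $e^{-u_*}R_0$ in norm on $L^2$, and $R_0$ is the orthogonal projection onto gradients. Thus (A.1) gives
$$e^{-u_*}D^2F(u)[v,v]=2\langle R_0(vP_0),R_0(vQ_0)\rangle-P_0\cdot Q_0\|v\|_2^2+o(1)\|v\|_2^2,$$
uniformly in $v$, as $U$ shrinks and $u\to u_*$.

Suppose that $v=\partial_\vartheta w$ with $w\in C_c^\infty(U)$ and $\|\partial_{\vartheta^\perp}w\|_2\le\kappa\|v\|_2$. Then $v\vartheta$ is within $\kappa\|v\|_2$ of $\nabla w$. Likewise, $v\vartheta^\perp$ is within $\kappa\|v\|_2$ of $\vartheta^\perp\partial_\vartheta w-\vartheta\,\partial_{\vartheta^\perp}w$, which is orthogonal to all gradients. Hence
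$$R_0(vP_0)=(P_0\cdot\vartheta)v\vartheta+O(\kappa\|v\|_2),$$
and the same holds for $Q_0$. We can therefore fix $\kappa$, $U$ and $\rho>0$ such that, for all such $v$,
$$D^2F(u)[v,v]\ge c\|v\|_2^2\qquad\text{whenever }\|u-u_*\|_{\mathbb X}\le\rho.\tag{B.2}$$

*Step 3: the subspace.* Stretching a bump in the direction $\vartheta^\perp$ gives $w_0\neq0$ with $\|\partial_{\vartheta^\perp}w_0\|_2\le\kappa\|\partial_\vartheta w_0\|_2$. Divide $U$ into $n$ equal squares and place a proportionally rescaled copy of $w_0$ in each. Let $E$ be the span of their $\vartheta$-derivatives.

The supports are disjoint. So (B.2) holds on $E$, and $\|v\|_{H^j}\asymp n^{j/2}\|v\|_2$ for $v\in E$ and $j=1,2$. Interpolating $H^{3/2}$ between $L^2$ and $H^2$, and $H^1$ between $L^2$ and $H^{3/2}$, gives
$$\|v\|_2^2\asymp n^{-3/2}\|v\|_{\mathbb H}^2\qquad(v\in E).\tag{B.3}$$

For the Gaussian component, $\mathbb E\|v\|_2^2\le Cn^{-1/2}$ and $\mathbb E\|v\|_{C^{1/3}}\le C$. By interpolation, $\|v\|_{\mathbb X}\to0$ in probability as $n\to\infty$. Take $K=\{v\in E:\|v\|_{\mathbb X}\le\rho/4\}$. The event $\|u^\perp-u_*\|_{\mathbb X}\le\rho/2$ has probability at least $\mu_0(\|u-u_*\|_{\mathbb X}\le\rho/4)-o(1)\ge c$. On this event, (B.2) and (B.3) give the claim. ∎

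The next lemma says that a strongly convex function cannot be nearly constant on most cells of a convex partition. Related variance bounds for the squared norm on a convex body appear in [2].

**Lemma B.2.** *Let $v\sim\mathcal N(0,I_n)$, and let $F-\frac\lambda2|\cdot|^2$ be convex on a closed convex set $K$ of probability at least $1/2$. Let Borel sets $A_1,\dots,A_N$ partition $\mathbb R^n$ up to null sets. Let $L_i$ be affine maps of rank at most $r$ such that every $A_i\cap L_i^{-1}(z)$ is convex. If $n\ge r+2\log(4N)$ and $g$ is a function of $L_iv$ on each $A_i$, then*
$$\mathbb P(|F-g|>\lambda/1100)\ge1/24.$$

*Proof.* Let $m_i(z)=\mathbb P(v\in A_i\cap K\mid L_iv=z)$. Then $\sum_i\mathbb E\,m_i(L_iv)\ge1/2$. The pairs $(i,z)$ with $m_i(z)<1/(4N)$ contribute at most $1/4$ to this sum.

Fix any other pair. Let $\nu$ be the standard Gaussian on the fibre $L_i^{-1}(z)$, conditioned on $A_i\cap K$. This measure is log-concave, and $g$ is constant under it. It suffices to show that $\nu(|F-g|>\lambda/1100)\ge1/6$.

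The fibre has dimension $k\ge2\log(4N)$, and the density of $\nu$ is at most $4N(2\pi)^{-k/2}$. So its entropy is at least $\frac k2\log(2\pi/e)$. The entropy is also at most $\frac k2\log(2\pi es^2)$, where $s^2$ is the largest eigenvalue of the covariance of $\nu$. Hence $s\ge1/e$.

A log-concave density on $\mathbb R$ with variance $s^2$ is bounded by $1/s$ [18, Lemma 5.5]. In the direction of the top eigenvector, the $1/3$ and $2/3$ quantiles of $\nu$ are therefore at least $1/(3e)$ apart.

Suppose that the part $A$ of the cell where $|F-g|\le\lambda/1100$ has $\nu(A)>5/6$. Then $A$ contains compact sets $A_-$ and $A_+$, below and above these two quantiles, each of measure greater than $1/6$. By the Prékopa–Leindler inequality,
$$\nu\bigl(\tfrac12(A_-+A_+)\bigr)\ge\sqrt{\nu(A_-)\nu(A_+)}>1/6.$$
So some $v_\pm\in A_\pm$ have their midpoint in $A$. Strong convexity gives
$$\frac{\lambda}{72e^2}\le\frac\lambda8|v_+-v_-|^2\le\frac{F(v_+)+F(v_-)}2-F\Bigl(\frac{v_++v_-}2\Bigr)\le\frac\lambda{550}.$$
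This is false, since $72e^2<533$. ∎

**Proof of Theorem 3.1.** On a space of dimension at most $d_L$, any $W$ affine functions take at most $\sum_{j\le d_L}2^j\binom Wj\le(2W+1)^{d_L}$ sign patterns in $\{-,0,+\}^W$. Going layer by layer, we split $\mathbb R^{d_L}$ into
$$N\le(2W+1)^{d_LD}$$
relatively open convex polyhedra on which $\psi$ is affine. Their images $\mathcal M_i$ are relatively open convex sets of dimension at most $d_L$. The range $\mathcal M=\bigcup_i\mathcal M_i$ is closed, being the finite union of the images of the closed polyhedra.

Let $L_i$ be the orthogonal projection onto the affine hull of $\mathcal M_i$, and set
$$A_i=\Bigl\{x:\ L_ix\in\mathcal M_i\setminus\bigcup_{j<i}\mathcal M_j,\ \ |x-L_ix|=\operatorname{dist}(x,\mathcal M)\Bigr\}.$$
A nearest point to $x$ that lies in $\mathcal M_i$ must equal $L_ix$, so the $A_i$ cover $\mathbb R^d$. The nearest point is unique wherever $\operatorname{dist}(\cdot,\mathcal M)^2$ is differentiable, hence almost everywhere. Thus the $A_i$ overlap in null sets, and $\psi(\phi(x))=L_ix$ almost everywhere on $A_i$.

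Each set $A_i\cap L_i^{-1}(z)$ is either empty or the intersection of $L_i^{-1}(z)$ with the halfspaces $\{|x-z|\le|x-z'|\}$, $z'\in\mathcal M$. It is therefore convex.

Take the least $n\ge d_L+2\log(4N)$ allowed in Lemma B.1. Then $n\le Cd_LD\log(2W+1)$. Condition on $u^\perp$, and pull back $A_i$ and $L_i$ by the affine map $v\mapsto S(u^\perp+v)$. Since $Su$ has a density, the exceptional sets remain null for almost every $u^\perp$. Lemmas B.1 and B.2 now give (B.1) with $\delta=cn^{-3/2}$. ∎

**Proof of Proposition 3.4.** Take the least $n\ge2r+2$ allowed in Lemma B.1, and fix $u^\perp$ in the set given there. Split $v=v_0+v_1$ orthogonally, with $v_1\in\ker L|_E$. This kernel has dimension $k\ge n/2$. The points $v_0\pm v_1$ have the same law and the same image under $L$.

Suppose that $|F-g\circ L|\le\delta$ with conditional probability at least $0.9$. Then, with probability at least $0.78$, both points lie in $K$ and the average $\bar F$ of their $F$-values is within $\delta$ of $g(L(u^\perp+v_0))$.

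Fix $v_0$ and the line spanned by $v_1$. On the symmetric interval where both points lie in $K$, the function $\bar F-\frac\lambda2|v_1|^2$ is even and convex, so it is nondecreasing in $|v_1|$. The event above therefore confines $|v_1|^2$ to an interval of length $4\delta/\lambda$. The $\chi_k^2$ density is at most $C/\sqrt k$, so $\delta\ge c\lambda\sqrt k\ge c'/r$. Hence (B.1) holds with $\delta=c'/(2r)$. ∎

## Appendix C. Proof of Theorem 3.2

We first estimate $\mathcal G(u)$ by a bounded number of maximizations of affine functions of $u$. We then merge these into a single nearest-point search.

Fix $0<\varepsilon\le1$, and let $h$ be a sufficiently small power of $1/4$. We write $A\lessapprox B$ if $A\le C_\gamma h^{-\gamma}B$ for every $\gamma>0$. All exponents denoted $O(1)$ are absolute.

A computation is *cheap* if it has Boolean circuits of size $h^{-O(1)}$ and depth $(\log(1/h))^{O(1)}$. Constants may be hard-wired. Any function of $O(\log(1/h))$ bits is cheap by table lookup. Given $h^{-O(1)}$ rational numbers with $h^{-O(1)}$ bits each, exact arithmetic, comparison, rounding, summation and matrix inversion are cheap, since these problems lie in the class NC [6].

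A *protocol* uses a vector $V(u)$ of $h^{-O(1)}$ continuous linear functionals of $u$, and a number of rounds independent of $h$. Round $i$ selects the bit string $z_i$, of a prescribed length, that maximizes
$$A_i(z_1,\dots,z_i)\cdot(V(u),1).$$
Ties go to the smallest binary value. The entries of $A_i$ must be fixed-point binary numbers that are cheap to compute. Rounding an affine vector function $\xi$ of $V$ to a dyadic grid takes one round, since the nearest grid point $q$ maximizes $q\cdot\xi-|q|^2/2$.

### C.1. Estimating Empirical Moments

**Lemma C.1.** *Let $L=h^{-O(1)}$ be a power of two. Let $X_1,\dots,X_L$ be linear forms in $V$, with cheap fixed-point coefficients, that are centered Gaussian with variance at most $4$. Put $m_k=L^{-1}\sum_lX_l^k$. Ten rounds with $O(h^{-2-\varepsilon})$ bits, using a random seed independent of $V$, give estimates $\hat m_k$ with*
$$h^{k/2}\,\bigl(\mathbb E|\hat m_k-m_k|^2\bigr)^{1/2}\le Ch^3\log(1/h),\qquad k=1,2,3.$$

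*Proof.* Let $\theta=h^{-3}$ and $n_1=\lceil h^{-2-\varepsilon}\rceil$. For $\eta\in h^{1/2}\{1,\dots,5\}$, put $I(\eta)=L^{-1}\sum_l2^{\eta X_l}$.

The seed is a uniformly random affine map $\mathbb F_2^{n_1}\to\mathbb F_2^{\theta\log_2L}$. It assigns to each $j\in\{1,\dots,2^{n_1}\}$ a tuple $(l_{j1},\dots,l_{j\theta})\in\{1,\dots,L\}^\theta$. These tuples are uniform, pairwise independent and cheap to compute. One round selects the maximizer in
$$Y^*=\max_j\bigl(Y_j-\lfloor\log_2j\rfloor\bigr),\qquad Y_j=\eta\sum_{i\le\theta}X_{l_{ji}}.$$
A second round finds the integer $k^*\in[-h^{-4},h^{-4})$ nearest to $Y^*$.

Condition on $X_1,\dots,X_L$. Put $\beta=\theta\log_2I(\eta)$, $Y=Y_1-\beta$ and $t=20\log_2(1/h)$. Then
$$\mathbb E\,2^Y=1,\qquad\Xi:=\mathbb E\,4^Y=\bigl(I(2\eta)/I(\eta)^2\bigr)^\theta.$$
The number of $j$ with $\lfloor\log_2j\rfloor\le x$ is at most $2^{x+1}$. It is at least $2^{x-1}$ when $0\le x<n_1$. The union bound therefore gives
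$$\mathbb P(Y^*\ge\beta+t)\le\mathbb E\,2^{Y-t+1}=2^{1-t}.$$
Let $N_t$ count the $j$ with $Y_j-\lfloor\log_2j\rfloor\ge\beta-t$. Then
$$\mathbb EN_t\ge2^{t-1}\,\mathbb E\bigl[2^Y;\,-t\le Y<n_1-t\bigr]\ge2^{t-1}\bigl(1-2^{-t}-2^{t-n_1}\Xi\bigr).$$
If $\log_2\Xi\le n_1/2$, this is at least $2^{t-2}$. Pairwise independence gives $\operatorname{Var}N_t\le\mathbb EN_t$, and so $\mathbb P(Y^*<\beta-t)\le2^{2-t}$.

Now remove the conditioning. By Jensen's inequality,
$$0\le\frac{I(2\eta)}{I(\eta)^2}-1\le\Bigl(\frac1L\sum_l2^{-2\eta X_l}\Bigr)\Bigl(\frac1L\sum_l(2^{\eta X_l}-1)^2\Bigr).$$
The right side has $L^q$ norm $O(h)$ for every $q<\infty$. So $\log_2\Xi$ has $L^q$ norm $O(h^{-2})$. Similarly, $I(\eta)-1$ has $L^q$ norm $O(h^{1/2})$.

Markov's inequality with large $q$ shows that, outside an event of probability $O(h^{20})$, we have $|Y^*-\beta|\le t$ and $|I(\eta)-1|\le1/2$. Consequently $\min(2,2^{k^*/\theta})$ estimates $I(\eta)$ with $L^2$ error $O(h^3\log(1/h))$.

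Finally, Taylor's formula gives
$$I(jh^{1/2})=1+\sum_{k=1}^5\frac{(j\log2)^k}{k!}\,h^{k/2}m_k+O_{L^2}(h^3),\qquad j=1,\dots,5.$$
Inverting this fixed Vandermonde system proves the lemma. ∎

### C.2. A Protocol for the Forward Map

**Lemma C.2.** *There are a protocol with $O(h^{-2-\varepsilon})$ bits and a function $\hat{\mathcal G}$ of its output such that $\|\mathcal G-\hat{\mathcal G}\|_{L^2(\mu_0)}\le Ch^{3-2\varepsilon}$.*

*Proof.* It suffices to treat one component $\mathcal G_i$. Multiply $b_i$ by a smooth cutoff that vanishes within distance $h^9$ of $\mathbf x_i$ and equals one beyond distance $2h^9$. The result $b$ is Lipschitz on each of four triangles, and
$$\|b-b_i\|_{3/2}\le Ch^3,\qquad\|b\|_2\lessapprox1,\qquad\|b\|_{H^{1/8}}\le Ch^{-18}.$$
Thus $|\mathcal G_i(u)-J(u)|\le M(u)h^3$, and it remains to estimate $J(u)$.

*Step 1: the coarse field.* Let $\mathbb H_h\subset\mathbb H$ consist of the functions that vanish on $h\mathbb Z^2\cap\Omega$. Let $e_1,\dots,e_{n_0}$ be an orthonormal basis of its orthogonal complement, so that $n_0=(1+1/h)^2$. Then
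$$u=\sum_j\zeta_je_j+v,$$
where the $\zeta_j$ are independent standard Gaussian combinations of nodal values. The field $v$ is independent of $\zeta$ and has Cameron–Martin space $\mathbb H_h$. We have
$$\mathbb E\,v(\mathbf x)^2\le Ch,\qquad\|w\|_s\le Ch^{1/2+2/s}\|w\|_{\mathbb H}\quad(w\in\mathbb H_h,\ s\ge2).\tag{C.1}$$
The first bound follows by predicting $u(\mathbf x)$ from the nearest node. For the second, the Bramble–Hilbert lemma and scaling give $\sup|w|\le Ch^{1/2}|w|_{H^{3/2}}$ on each grid square, and we sum over the squares.

The first round rounds $\zeta$ to the grid of step $h^6$ in $[-1/h,1/h)^{n_0}$. This takes $O(h^{-2}\log(1/h))$ bits. Let $\bar\zeta$ be the result and $\bar u=\sum_j\bar\zeta_je_j$. Call $\bar\zeta$ *admissible* if $\|\bar u\|_{\mathbb X}\le(\log(1/h))^{3/4}$. In that case $M(\bar u)\lessapprox1$.

By the Gaussian tail bounds, outside an event whose probability is smaller than every power of $h$, the vector $\bar\zeta$ is admissible and $\|u-\bar u-v\|_{\mathbb X}\le Ch^4$. For inadmissible $\bar\zeta$ our estimate is $0$, and the later rounds may be arbitrary. By (A.2), it now suffices to estimate $J(\bar u+v)$ in $L^2$, uniformly over fixed admissible $\bar\zeta$. Conditioning on $\bar\zeta$ does not change the law of $v$.

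*Step 2: three Taylor terms suffice.* With $J_k$ taken at $\bar u$, let
$$\operatorname{Rem}(v)=J(\bar u+v)-J(\bar u)-\sum_{k=1}^3J_k/k!.$$
Fix $s>2$, and choose $s_1<\infty$ with $1/s+3/s_1<1/2$. Taylor's formula for $DJ$, together with (A.2), gives
$$|D\operatorname{Rem}(v)[w]|\le\sup_{0\le t\le1}|D^4J(\bar u+tv)[v,v,v,w]|\lessapprox M(v)\|v\|_{s_1}^3\|w\|_s.$$
By (C.1), all $L^q$ norms of the random variable $\|v\|_{s_1}$ are $O(h^{1/2})$. The Gaussian Poincaré inequality [3] and (C.1) then give
$$\operatorname{Var}\operatorname{Rem}\le\mathbb E\sup_{w\in\mathbb H_h,\ \|w\|_{\mathbb H}\le1}|D\operatorname{Rem}(v)[w]|^2\lessapprox h^{4+4/s}.$$
Since $s>2$ is arbitrary, $\operatorname{Var}\operatorname{Rem}\lessapprox h^6$. The number $J(\bar u)+\mathbb E_v\operatorname{Rem}$ is a function of $\bar\zeta$. Only $J_1$, $J_2$ and $J_3$ remain to be estimated.

*Step 3: rational approximations.* Triangulate $\Omega$ uniformly with mesh size $\delta=h^{200}$. Let $\tilde v$ be piecewise constant and equal to $v$ at the barycenters. The vector $V$ consists of $\zeta$ and these values.

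From $\bar\zeta$ we cheaply compute a piecewise constant rational $\tilde a$ with $\|\tilde a-e^{\bar u}\|_\infty\lessapprox\delta^{1/4}$. This uses stored approximations of the $e_j$ at the barycenters and a table for the exponential.

Let $\tilde R$ be the Galerkin version of $R_{\bar u}$, with coefficient $\tilde a$ and continuous piecewise linear elements. The energy estimate, Céa's lemma, finite element approximation in $H^{9/8}$ [4] and Lemma A.1 give
$$\|\tilde RB\|_2\lessapprox\|B\|_2,\qquad\|(\tilde R-R_{\bar u})B\|_2\lessapprox\delta^{1/8}\|B\|_{H^{1/8}}.$$
Let $\tilde b_0$ and $\tilde b$ be the averages of $b_0$ and $b$ over the triangles, rounded to multiples of $\delta$ and stored. Set
$$\tilde P=\tilde R\tilde b_0,\quad\tilde Q=\tilde R\tilde b,\quad\tilde P'=-\tilde R(\tilde a\tilde v\tilde P),\quad\tilde Q'=-\tilde R(\tilde a\tilde v\tilde Q).$$
Multiplication by a $C^{1/4}$ function is bounded on $H^{1/8}$. Each of these four fields therefore has $L^2$ error $\lessapprox\delta^{1/8}h^{-18}(1+\|v\|_{\mathbb X})$. Define $\tilde J_k$ by putting tildes on every factor in (A.1). Then
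$$|\tilde J_k-J_k|\lessapprox h^7(1+\|v\|_{\mathbb X})^3.$$

*Step 4: reduction to empirical moments.* Expand $\tilde J_k$ over triangles and coordinates. It is a sum of $h^{-O(1)}$ terms $c\,\ell_1\cdots\ell_k$, where each $\ell_j$ is a value of $\tilde v$ or a component of $\tilde P'$ or $\tilde Q'$. The $\ell_j$ are linear forms in the values of $\tilde v$. All coefficients are rational, bounded by $h^{-O(1)}$, and cheap, since they come from inverting the stiffness matrix with one node pinned.

We have $\|\tilde P\|_2+\|\tilde Q\|_2\lessapprox1$. By (C.1), $\mathbb E\|\tilde P'\|_2^2\lessapprox\mathbb E\int\tilde v^2|\tilde P|^2\lessapprox h$, and the same holds for $\tilde Q'$. Write sd for the standard deviation. The Cauchy–Schwarz inequality over the triangles gives
$$\sum|c|\prod_{j\le k}\operatorname{sd}(\ell_j)\lessapprox h^{k/2}.\tag{C.2}$$

Let $C_1$ be a large absolute constant. Using a stored approximation of the covariance of $\tilde v$, compute for each form $\ell$ a power of two $s(\ell)$ with
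$$\operatorname{sd}(\ell)+h^{C_1}\le s(\ell)\le4(\operatorname{sd}(\ell)+h^{C_1}).$$
Then (C.2) still holds with $s$ in place of sd. Apply to $Z_j=\ell_j/s(\ell_j)$ the polarization identity
$$Z_1\cdots Z_k=\frac{k^k}{2^kk!}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\Bigl(\frac1k\sum_j\epsilon_jZ_j\Bigr)^k.$$
This gives $\tilde J_k=\sum_lc_lX_l^k$ with $\operatorname{sd}(X_l)\le1$ and $\sum_l|c_l|\le B_k$. For small $h$ we may take $B_k$ to be a fixed power of two comparable to $h^{k/2-\varepsilon}$.

Treat the positive and the negative $c_l$ separately. Repeat each $X_l$ exactly $\lfloor L|c_l|/B_k\rfloor$ times, pad the list with zeros to length $L$, and round the coefficients to multiples of $1/L$. These operations are cheap. If $L$ is a large enough absolute power of $1/h$, the variances remain at most $4$. Moreover, $\tilde J_k$ is then within $h^3$ in $L^2$ of $B_k$ times the difference of the $k$th empirical moments of the two lists.

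Lemma C.1, applied given $\bar\zeta$, now estimates each $\tilde J_k$ with error $O(h^{3-\varepsilon}\log(1/h))$. We add the errors, average over $\bar\zeta$, and fix seeds for which the total mean squared error is at most its average. ∎

### C.3. From the Protocol to a Decoder

Choose the smallest $h$ for which the protocol uses at most $d_L/2$ bits. Then $h\asymp d_L^{-1/(2+\varepsilon)}$. Below, "with high probability" means that the failure probability can be made as small as we wish while $h$ stays fixed.

*Merging the rounds.* Let $\langle z_i\rangle$ be the binary value of $z_i$. For a full transcript $z$, set
$$s_z(u)=\sum_i\Bigl(\kappa^{2i}A_i(z_1,\dots,z_i)\cdot(V(u),1)-\kappa^{2i+1}\langle z_i\rangle\Bigr).$$
For each $u$ and all sufficiently small $\kappa>0$, the unique maximizer of $s_z(u)$ is the output of the protocol. Fix $\kappa$ so that this holds with high probability. The constant terms $\beta_z$ of the $s_z$ are distinct polynomials in $\kappa$, so we may also assume that they are distinct numbers.

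In $L^2(\mu_0)$ we have $s_z=\beta_z+\sum_ja_{z,j}x_j$. Put $a_z=(a_{z,1},\dots,a_{z,d-1},0)$.

*The codewords.* In whitened coordinates, the reconstruction loss is $|x-x'|_\omega^2=\sum_j\omega_j(x_j-x_j')^2$, where $\omega_j=\lambda_j$ or $\omega_j=1$.

Use at most $d_L/2$ further bits $z_0$ to index a product grid $q(z_0)\in[-d_L,d_L]^k\times\{0\}$. Each of the first $k$ coordinates has $2^{\lceil4\log_2d_L\rceil}$ equally spaced values. With $\mathbf e_d$ the last basis vector, define
$$c(z_0,z)=q+T\mathbf e_d+t\operatorname{diag}(\omega)^{-1}\Bigl(a_z-\frac{\beta_z+a_z\cdot q}{T}\,\mathbf e_d\Bigr),\qquad q=q(z_0).$$
Expanding the square gives
$$-\tfrac12|x-c|_\omega^2=-\tfrac12|x-q-T\mathbf e_d|_\omega^2+t\Bigl(a_z\cdot x+\beta_z-\frac{x_d}T(\beta_z+a_z\cdot q)\Bigr)+O(t^2).$$

The numbers $\beta_z+a_z\cdot q$ do not depend on $d$ once $d>k$, and $x_d\sim\mathcal N(0,1)$. Choose first $T$ large, then any sufficiently large $d$, and then $t>0$ small. With high probability, the nearest codeword then consists of the nearest grid point $q$ and the output $z$ of the protocol. The codewords are distinct for small $t$, because the $\beta_z$ are distinct.

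When $\max_{j\le k}|x_j|\le d_L$, the field of that codeword differs from $u^{(k)}$ in $L^2(\Omega)$ by at most $Cd_L^{-3}+T\sqrt{\lambda_d}+O(t)$. For large $d$ and small $t$, this is at most $1/d_L$.

*The network.* Each $c(z_0,z)$ is a real affine function of the input bits, the output bits of the circuits $A_i$, and pairwise products of these bits. On bits, AND is $\max(b+b'-1,0)$ and NOT is $1-b$. Since $\alpha\ne\pm1$, both $\max(\cdot,0)$ and the identity are linear combinations of $\sigma(\cdot)$ and $\sigma(-\,\cdot)$.

Hence $c$ is the restriction to $\{0,1\}^{d_L}$ of a network of polylogarithmic depth and polynomial hidden width, which we also call $c$. Unused latent coordinates are ignored. Decreasing $t$ if necessary, we have $c_d\ge T-1$ on $[0,1]^{d_L}$.

For $\xi\in\mathbb R^{d_L}$, let $\bar\xi$ be its coordinatewise projection onto $[0,1]^{d_L}$. Define
$$\psi(\xi)=c(\bar\xi)+\Lambda\rho(\bar\xi)\,\mathbf e_d,\qquad\rho(\bar\xi)=\sum_j\min(\bar\xi_j,1-\bar\xi_j).$$
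This is a decoder of the size required in Theorem 3.2.

Let $\xi^*$ be a vertex of the cube nearest to $\bar\xi$, so that $\rho=\|\bar\xi-\xi^*\|_1$. The map $c$ is Lipschitz on the cube. So for $x_d\le T-2$,
$$|x-\psi(\xi)|_\omega^2\ge|x-c(\xi^*)|_\omega^2+(2\Lambda\omega_d-C_x)\rho,$$
where $C_x$ is locally bounded in $x$ and does not depend on $\Lambda$. For large $\Lambda$, the nearest point of the range of $\psi$ is therefore a codeword with high probability. On that event $u_R$ determines the output of the protocol. The assertion about $u^{(k)}$ also follows.

*The error.* The estimate $\hat{\mathcal G}$ takes finitely many values. If the failure probability is small enough, it therefore yields a function $g$ with
$$\|\mathcal G-g(u_R)\|_{L^2(\mu_0)}\le Ch^{3-2\varepsilon}\le C\,d_L^{-(3-2\varepsilon)/(2+\varepsilon)}.$$
Put $\hat\Phi=\frac12\|y-g(u_R)\|_\Gamma^2$. The Cauchy–Schwarz inequality gives the same bound for $\|\Phi-\hat\Phi\|_{L^1(\mu_0)}$.

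The map $\xi\mapsto\exp(-\frac14\|y-\xi\|_\Gamma^2)$ is Lipschitz, so the same bound also holds for $\|e^{-\Phi/2}-e^{-\hat\Phi/2}\|_{L^2(\mu_0)}$. Normalizing these two functions multiplies their distance by at most $2Z^{-1/2}$. This bounds $d_H(\mu,\nu)$ for $\nu\propto e^{-\hat\Phi}\mu_0$. Renaming $\varepsilon$ completes the proof. ∎
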